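\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Sh}{\mathcal S}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{\mathsf T}
\newcommand{\hW}{\widehat W}
\DeclareMathOperator{\rank}{rank}

\title{How Many Particles Does a Deep Network Need?\\ Rank plus a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shooting formulation of deep learning, the weights of a continuous-depth network are generated by $K$ Hamiltonian particles, and only their initial conditions are trained. Such weights have constant norm and rank at most $K$. We prove that for ReLU networks, up to an additive constant, there is no other restriction. There is an absolute constant $c$ such that every continuous path of $d\times d$ weight matrices of constant norm and rank at most $r$ is a uniform limit of shooting trajectories with $r+c$ particles in width $d+c$. In particular, the number of particles does not depend on the depth of the target network, the sample size or the accuracy. It follows that shooting with $d+c$ particles matches the infimum of the regularized objective over all time-dependent weights of width $d$, on every data set, whereas $d-1$ particles do not. Shooting with $K$ particles has, up to a factor $1+O(1/K)$, the optimal value of unconstrained training with the spectral $K$-support norm. Finally, $c+1$ particles give universal approximation in every dimension.
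\end{abstract}

\section{Introduction}

Training a continuous-depth residual network is an optimal control problem whose control is a path of weights \cite{haber,li17,chen}. We consider the model
\begin{equation}\label{eq:model}
\dot x(t)=A(t)\sigma(x(t))+b(t),\qquad 0\le t\le 1,
\end{equation}
where $\sigma$ is the component-wise ReLU and $\theta=[A,b]$. Writing $F_\theta$ for the input--output map and $|\cdot|$ for the Euclidean or Frobenius norm, one minimizes
\begin{equation}\label{eq:objective}
\E(\theta)=\frac12\int_0^1|\theta(t)|^2\ud t+\gamma\sum_i\ell(F_\theta(x_i),y_i),\qquad\gamma>0.
\end{equation}

Vialard, Kwitt, Wei and Niethammer \cite{vialard} proposed to replace this infinite-dimensional problem by a finite-dimensional one. They run the optimality equations forward in time for an ensemble of $K$ (position, momentum) pairs, read $\theta(t)$ off the ensemble, and optimize over its initial state. They close by asking how many particles it takes to pass from an ordinary deep network to a shooting network, and what the restriction to critical points means for generalization.

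The natural guess is that $K$ must grow. The optimality equations of \eqref{eq:objective} have one particle per training example, and \cite{vialard} regards a smaller ensemble as an approximation that may recover the optimal weights as $K\to\infty$. Moreover, an arbitrary network has no reason to satisfy any optimality equation. Two restrictions are evident: shooting weights have constant norm, by conservation of energy, and they have rank at most $K$. The first is harmless, since depth can be reparameterized. We show that the second is essentially the only other one. \emph{The number of particles needed to approximate a network is the rank of its weights, up to an absolute additive constant.}

The approximation takes place at the level of the weights. It therefore preserves the control cost as well as the function computed, which is what a comparison of the two training problems requires.

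Our \textbf{contributions} are these:
1) We prove that every continuous constant-norm weight path of rank at most $r$ is a uniform limit of shooting trajectories with $r+O(1)$ particles and $O(1)$ additional neurons;
2) We deduce that $d+O(1)$ particles lose nothing against direct optimization in width $d$, and that fewer than $d$ can lose;
3) We identify the effect of a smaller ensemble as regularization by the spectral $K$-support norm;
4) We obtain universal approximation with a number of particles independent of the dimension.

\section{Related work}

\textbf{Shooting and particles.}
Geodesic shooting for residual networks, with one momentum per data point or landmark, is studied in \cite{owhadi,jansson}. Mean-field optimality conditions and the limit of infinitely many samples are treated in \cite{bonnet,liao}. Ensembles that are decoupled from the data come from \cite{vialard}, whose universality theorem lets the width grow with the accuracy and bounds neither the number of particles nor the control cost. Particles can be viewed as synthetic training examples, as in dataset distillation \cite{wang}, for which size bounds are known in kernel ridge regression \cite{maalouf}.

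\textbf{Expressiveness.}
Flows of fixed width are universal when their weights are arbitrary functions of time \cite{lls,ruiz}. The cost of such approximation is studied in \cite{cheng}. Universality with a fixed number of real parameters is known for special activation functions \cite{maiorov,yarotsky} and for a fixed-size ReLU block composed with itself unboundedly often \cite{zhang}. These results concern the function computed. In our setting the weights must solve a given Hamiltonian system, and both the time horizon and the norm are those of the target.

\textbf{Universal differential equations.}
Following Rubel \cite{rubel} and Boshernitzan \cite{bosh}, Bournez and Pouly \cite{bp} constructed a polynomial ODE whose solutions approximate every continuous function. We use their theorem as a black box, together with Shannon's decomposition of an ODE into adders and integrators \cite{shannon}.

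\textbf{Hamiltonian approaches.}
Closest in spirit is Tao's theorem that every energy-conserving quadratic ODE embeds in the Euler equations of some manifold \cite{tao}. Hakavuori \cite{haka} lifts trajectories of polynomial ODEs to abnormal curves in Carnot groups. In both works the space is built for the ODE, while ours is prescribed. We impose constraints through strong forces, a classical idea in mechanics \cite{rubin}, and we use commutators and oscillating inputs as is customary in geometric control \cite{sussmann}.

\section{Particle complexity of the shooting formulation}

\textbf{Shooting equations.}
For the model \eqref{eq:model} with the Frobenius penalty, the particle equations of \cite[\S3.1]{vialard} are, up to the sign of the momenta,
\begin{equation}\label{eq:shoot}
\begin{cases}
\dot q_j=A\sigma(q_j)+b,\\
\dot p_j=-D(q_j)A^\top p_j,
\end{cases}
\qquad
\begin{cases}
A=\sum_{j=1}^Kp_j\sigma(q_j)^\top,\\
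b=\sum_{j=1}^Kp_j,
\end{cases}
\end{equation}
where $D(q)=\operatorname{diag}(1_{q_a>0})$. The Hamiltonian $\frac12|\theta|^2$ is conserved, and $\rank\theta(t)\le K$.

Since $D$ is discontinuous, we restrict attention to \emph{regular} solutions: every coordinate of every $q_j$ is nonzero at $t=0,1$ and has only simple zeros. A regular solution is the unique solution with its initial condition (Lemma~\ref{lem:stab}) and does not depend on a convention for $\sigma'(0)$. Let $\Sh(K,d)$ be the set of paths $\theta$ produced by regular solutions with $K$ particles in $\R^d$. We can always increase $K$, by splitting a momentum between two particles at the same position. We can also increase $d$, by adding a coordinate with positions $-1$ and momenta $0$. This pads the weights with zeros, an operation we denote by $A\oplus0$.

\subsection{The main theorem}

The following is proved in Appendices \ref{app:regular}--\ref{app:main}.

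\begin{theorem}\label{thm:main}
There is an absolute constant $c\in\mathbb N$ with the following property. Let $1\le r\le d$, and let $A^*:[0,1]\to\R^{d\times d}$ be continuous, with $|A^*(t)|$ constant and $\rank A^*(t)\le r$ for all $t$. Then for every $\varepsilon>0$ there is $[A,b]\in\Sh(r+c,d+c)$ such that
\[
\sup_{0\le t\le1}\big(|A(t)-A^*(t)\oplus0|+|b(t)|\big)\le\varepsilon .
\]
\end{theorem}

Conversely, a uniform limit of $K$-particle trajectories is continuous, has constant norm and has rank at most $K$. The hypotheses are thus necessary, and the number of particles is optimal up to $c$. A target with a bias is covered by adding one neuron whose value is $1$.

There is no conflict with counting dimensions: a finite-dimensional family can be dense in an infinite-dimensional set. The target is stored in the size and the digits of the initial conditions.

\subsection{Idea of the proof}

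\textbf{Shears.} Write $A^*(t)$ approximately as $\sum_jp_j\sigma(q_j)^\top$ with $r+1$ particles. Left alone, these particles drift away from the desired path. We correct them at frequent intervals by symplectic shears, which add a multiple of $\sigma(q_j)$ to $q_i$. With four more particles, the kink of the ReLU singles out individual neurons, and every small correction becomes a product of shears.

\textbf{Cheap actuation.} A shear must be fast, yet use only small weights. We achieve this with one further particle, a register, which is coupled stiffly to the others and absorbs their reaction. The kink is used a second time to select the particles on which a shear acts. The whole procedure is then driven by three small scalar weights.

\textbf{Closing the system.} These three weights must themselves come from \eqref{eq:shoot}. A pair of particles with large, nearly cancelling contributions acts on the weights like a strong magnetic field and enforces linear constraints on them. Boundedly many such pairs wire boundedly many neurons into a differential analyzer, which runs a universal ODE and emits the three signals.

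\section{Consequences for learning}\label{sec:cons}

A network of width at least $d$ acts on $x\in\R^d$ through the initial state $(x,1,\dots,1)$, and $F_\theta(x)$ denotes the first $d$ coordinates at time $1$. Let $\|\cdot\|_{(r)}$ be the \emph{spectral $r$-support norm} \cite{argyriou,mcdonald}. Its unit ball is the convex hull of the matrices of rank at most $r$ and Frobenius norm at most $1$. It is the nuclear norm for $r=1$, and it equals the Frobenius norm on matrices of rank at most $r$. The proofs for this section are in Appendix~\ref{app:cons}.

\textbf{Converting a network.}
Any network can be converted, at a cost determined by the number of particles.

\begin{corollary}\label{cor:convert}
Let $\theta\in L^2([0,1],\R^{d\times(d+1)})$, let $r\ge1$ and $\varepsilon>0$, and let $\Omega\subset\R^d$ be compact. There is $\theta'\in\Sh(r+c,d+c+1)$ with
\[
\sup_\Omega|F_{\theta'}-F_\theta|\le\varepsilon,\qquad
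\sup_t|\theta'(t)|\le\int_0^1\|\theta(t)\|_{(r)}\ud t+\varepsilon .
\]
\end{corollary}

For $r=d$ there is no loss in cost. A network with $L$ time-constant blocks and $Ld(d+1)$ weights is then approximated using $2d^2+O(d)$ initial conditions, whatever $L$ is.

\textbf{The value of the training problem.}
Fix a finite data set with inputs in $\R^d$ and a continuous loss $\ell\ge0$. Let $V_K$ be the infimum of $\E$ over $K$-particle shooting networks of all widths. Let $U_K$ be the infimum over \emph{all} square-integrable weights of all widths, after replacing $|\theta(t)|$ by $\|\theta(t)\|_{(K)}$ in \eqref{eq:objective}.

\begin{theorem}\label{thm:value}
The infimum of $\E$ over $\Sh(d+c,d+c+1)$ is at most its infimum over $L^2([0,1],\R^{d\times(d+1)})$. Moreover, for every $K>c$,
\[
U_K\le V_K\le U_{K-c}\le\frac K{K-c}\,U_K .
\]
\end{theorem}

\textbf{Too few particles.}
The dilation $x\mapsto \mathrm ex$ of $[1,2]^d$ is realized by $A=I$ at cost $d/2$. Let $J_K$ be the limit, as $\varepsilon\to0$, of the infimum of $\frac12\int|\theta|^2$ over $K$-particle networks of any width that approximate this map uniformly within $\varepsilon$.

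\begin{proposition}\label{prop:lower}
For every $K\ge1$ we have $J_K\ge d^2/(2\min(K,d))$, and for $K>c$ we have $J_K\le d^2/(2\min(K-c,d))$. If $K<d$, there is a finite least-squares problem for which $V_K$ exceeds the infimum of $\E$ over all weights of width $d$.
\end{proposition}

\textbf{Universality.}
If the cost is ignored, the dimension plays no role.

\begin{corollary}\label{cor:universal}
Let $\Omega\subset\R^d$ be compact and $f:\Omega\to\R^m$ continuous. For every $\varepsilon>0$ there is a network in $\Sh(c+1,d+m+c+2)$ whose coordinates $d+1,\dots,d+m$ at time $1$ approximate $f$ within $\varepsilon$ on $\Omega$.
\end{corollary}

\textbf{Critical points and capacity.}
A solution of \eqref{eq:shoot} satisfies the optimality equations for the loss $\frac12|\cdot|^2$ and the examples $(q_j(0),\,q_j(1)+p_j(1)/\gamma)$. So every path in Theorem~\ref{thm:main} is a limit of critical points for data sets of size $r+c$. By Corollary~\ref{cor:convert}, the networks in $\Sh(d+c,d+c+1)$ with $|\theta|<\rho$ have, on any sample, at least the Rademacher complexity of all width-$d$ networks with $\|\theta\|_{L^2}<\rho$. Criticality and a fixed number of parameters therefore give no better capacity bound than the norm does.

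\section{Discussion and Conclusions}

Up to boundedly many particles and neurons, ReLU shooting imposes only constant speed and a bound on the rank. This is an existence result, and it does not say that gradient descent finds the initial conditions. Our constant $c$ is large, since the ODE of \cite{bp} is estimated there to have several hundred variables. The initial conditions also diverge as $\varepsilon\to0$. In general they must, because bounded initial conditions give uniformly Lipschitz weights. Their size, rather than their number, is thus a natural quantity on which to base a generalization theory for shooting.

It matters that every neuron has a kink. In the \texttt{UpDown} model of \cite{vialard} the output variables $x$ enter the vector field linearly. With its block-wise Frobenius penalty, the $x$-components of $\dot q_j$ and $\dot p_j$ are linear combinations of the $x$-components of the positions and momenta. These components stay in a fixed subspace of dimension at most $2K$, which also contains every displacement $x(1)-x(0)$. Hence Corollary~\ref{cor:universal} has no analogue for that model. We leave open the smallest value of $c$, the case of smooth activations, and rates under bounds on the initial conditions.

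\section*{Broader Impact}
The results are mathematical. They caution against reading the parameter count of an implicitly defined network as a measure of its simplicity.

\begin{thebibliography}{99}\small
\bibitem{argyriou} A.~Argyriou, R.~Foygel, and N.~Srebro. Sparse prediction with the $k$-support norm. In \emph{NeurIPS}, 2012.
\bibitem{bonnet} B.~Bonnet, C.~Cipriani, M.~Fornasier, and H.~Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. arXiv:2107.08707, 2021.
\bibitem{bosh} M.~Boshernitzan. Universal formulae and universal differential equations. \emph{Ann. of Math.}, 124, 1986.
\bibitem{bp} O.~Bournez and A.~Pouly. A universal ordinary differential equation. \emph{Log. Methods Comput. Sci.}, 16(1), 2020. arXiv:1702.08328.
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.
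\bibitem{cheng} J.~Cheng, Q.~Li, T.~Lin, and Z.~Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
\bibitem{haber} E.~Haber and L.~Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Probl.}, 34(1), 2017.
\bibitem{haka} E.~Hakavuori. ODE trajectories as abnormal curves in Carnot groups. arXiv:2006.09783, 2020.
\bibitem{jansson} E.~Jansson and K.~Modin. Sub-Riemannian landmark matching and its interpretation as residual neural networks. arXiv:2204.09351, 2022.
\bibitem{leshno} M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Netw.}, 6, 1993.
\bibitem{li17} Q.~Li, L.~Chen, C.~Tai, and W.~E. Maximum principle based algorithms for deep learning. \emph{JMLR}, 18, 2017.
\bibitem{lls} Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.}, 25, 2023.
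\bibitem{liao} H.~Liao, A.~R. M\'esz\'aros, C.~Mou, and C.~Zhou. Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv:2404.05185, 2024.
\bibitem{maalouf} A.~Maalouf, M.~Tukan, N.~Loo, R.~Hasani, M.~Lechner, and D.~Rus. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.
\bibitem{maiorov} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.
\bibitem{mcdonald} A.~M. McDonald, M.~Pontil, and D.~Stamos. New perspectives on $k$-support and cluster norms. arXiv:1403.1481, 2014.
\bibitem{owhadi} H.~Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. arXiv:2008.03920, 2020.
\bibitem{rubel} L.~A. Rubel. A universal differential equation. \emph{Bull. Amer. Math. Soc.}, 4, 1981.
\bibitem{rubin} H.~Rubin and P.~Ungar. Motion under a strong constraining force. \emph{Comm. Pure Appl. Math.}, 10, 1957.
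\bibitem{ruiz} D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.}, 65, 2023.
\bibitem{shannon} C.~E. Shannon. Mathematical theory of the differential analyzer. \emph{J. Math. and Phys.}, 20, 1941.
\bibitem{sussmann} H.~J. Sussmann and W.~Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{CDC}, 1991.
\bibitem{tao} T.~Tao. On the universality of the incompressible Euler equation on compact manifolds. arXiv:1707.07807, 2017.
\bibitem{vialard} F.-X. Vialard, R.~Kwitt, S.~Wei, and M.~Niethammer. A shooting formulation of deep learning. In \emph{NeurIPS}, 2020. arXiv:2006.10330.
\bibitem{wang} T.~Wang, J.-Y. Zhu, A.~Torralba, and A.~A. Efros. Dataset distillation. arXiv:1811.10959, 2018.
\bibitem{yarotsky} D.~Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.
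\bibitem{zhang} S.~Zhang, J.~Lu, and H.~Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. In \emph{ICML}, 2023.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}

\S\ref{app:regular} contains two limit lemmas. \S\ref{app:steer} steers $r+5$ particles along the target with external controls. \S\ref{app:forced} reduces these controls to three weights of a slightly wider network, and \S\ref{app:close} generates those weights by particles. \S\ref{app:main} assembles Theorem~\ref{thm:main}, and \S\ref{app:cons} proves the results of \S\ref{sec:cons}. The limits are taken one after another: all parameters of one step are fixed before the next step begins. We work without bias until the end of \S\ref{app:main}.

\section{Regular solutions}\label{app:regular}

A \emph{switched system} is an equation $\dot y=Y(t,y,s(y))$ on an open set, where $s(y)=(1_{y_i>0})_{i\in I}$ records the signs of some \emph{switching coordinates}. We require that $Y(\cdot,\cdot,s)$ be continuous and locally Lipschitz in $y$ for each fixed $s$, and that $Y_i(t,y,s(y))$ be continuous in $(t,y)$ for $i\in I$. In our applications the switching coordinates are positions, and $s$ enters only through the matrices $D(q_j)$. A solution on $[0,1]$ is \emph{regular} if its switching coordinates are nonzero at the endpoints and have only simple zeros.

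\begin{lemma}\label{lem:stab}
Let $y^0$ be a regular solution. There are $C,\eta_0>0$ and a tube around $y^0$ with the following property. Let $\eta\le\eta_0$, and let $y$ be an absolutely continuous curve on $[0,t_1]\subset[0,1]$ with $|y(0)-y^0(0)|\le\eta$, such that $|\dot y-Y(t,y,s(y))|\le\eta$ almost everywhere while $y$ is in the tube. Then $|y-y^0|\le C\eta$, and each switching coordinate of $y$ has at most as many zeros as that of $y^0$ has on $[0,1]$, all crossed with speed at least $1/C$.

Consequently, if switched systems with the same switching coordinates converge locally uniformly to $Y$, and their initial values converge to $y^0(0)$, then their solutions are eventually regular and converge uniformly to $y^0$.
\end{lemma}

\begin{proof}
For each $i\in I$ choose disjoint time windows around the zeros of $y^0_i$. If the windows and the tube are small, then in the tube $y_i\ne0$ outside the windows, while inside each window $Y_i$ has constant sign and $|Y_i|\ge2\mu>0$. For $\eta\le\mu$, the coordinate $y_i$ is therefore monotone in each window, with speed at least $\mu$.

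Put $e(t)=\sup_{[0,t]}|y-y^0|$. In each window the signs of $y_i$ and $y_i^0$ differ on at most one interval. At its starting time $t_\nu$ one of the two coordinates vanishes, so its length is at most $e(t_\nu)/\mu$. While $y$ is in the tube,
\[
e(t)\le2\eta+C\int_0^te+C\sum_{t_\nu<t}e(t_\nu).
\]
Gr\"onwall's lemma and induction over the boundedly many $t_\nu$ give $e\le C\eta$. Thus $y$ stays in the tube when $\eta_0$ is small. For the last assertion, classical solutions can be continued through each transversal crossing, and the estimate applies to them.
\end{proof}

\begin{lemma}\label{lem:stiff}
Consider a switched system
\[
\dot y=Y(y,k,s(y)),\qquad \dot k=M\,\Sigma(y)Jk+f(y,k,s(y)),
\]
where $Y,f$ do not depend on $M$, the matrix $\Sigma(y)$ is smooth, symmetric and positive definite, and $J$ is constant, antisymmetric and invertible. Let $y^0$ be a regular solution of $\dot y=Y(y,0,s(y))$. As $M\to\infty$, the solution starting from $(y^0(0),0)$ is eventually regular and converges uniformly to $(y^0,0)$.
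\end{lemma}

\begin{proof}
As long as $|k|$ is below a small fixed threshold, Lemma~\ref{lem:stab} shows that $y$ stays near $y^0$ and switches a bounded number of times. Put $\kappa=k+M^{-1}(\Sigma J)^{-1}f(y,0,s)$. Between switches, $\dot\kappa=M\Sigma J\kappa+O(|\kappa|+M^{-1})$. Since $\kappa^\top J\kappa=0$ and $\dot y$ is bounded,
\[
\frac{\mathrm d}{\mathrm dt}\,\kappa^\top\Sigma^{-1}\kappa\le C(|\kappa|^2+M^{-2}).
\]
The initial value of $\kappa$ and its jumps are $O(1/M)$. Hence $|k|\le C/M$, the threshold is never reached, and Lemma~\ref{lem:stab} concludes the proof.
\end{proof}

\section{Steering the particles}\label{app:steer}

In this section and the next, $A^*$ satisfies the hypotheses of Theorem~\ref{thm:main}.

\subsection{Nominal states and shears}

\begin{lemma}\label{lem:factor}
The path $A^*$ is a uniform limit of paths $\sum_{j=1}^{r+1}p_j^*(t)q_j^*(t)^\top$, where $p_j^*,q_j^*$ are continuous and all coordinates of the $q_j^*$ are positive.
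\end{lemma}

\begin{proof}
Choose a grid on whose intervals $A^*$ oscillates by at most $\eta$. At each grid point choose a $(d-r)$-dimensional subspace of $\ker A^*$. Join consecutive subspaces by rotating their principal vectors into each other. The intermediate subspaces $N(t)$ have orthonormal bases of vectors $\alpha v+\beta v'$, where $v,v'$ are unit vectors of the two subspaces and $\alpha,\beta\in[0,1]$. Each such vector is mapped by $A^*(t)$ to a vector of norm at most $2\eta$. Let $x_1(t),\dots,x_r(t)$ be a continuous orthonormal frame of $N(t)^\perp$, and set $p_j^*=A^*x_j$. Then $|A^*-\sum_{j\le r}p_j^*x_j^\top|\le2\eta\sqrt d$. Finally put $q_j^*=x_j+2\one$ for $j\le r$, $q_{r+1}^*=2\one$ and $p_{r+1}^*=-\sum_{j\le r}p_j^*$.
\end{proof}

Fix such an approximation. The \emph{nominal state} at time $t$ consists of $n=r+5$ particles:
\begin{itemize}[itemsep=0pt]
\item the $r+1$ \emph{carriers} $(q_j^*(t),p_j^*(t))$;
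\item three \emph{helpers}, with zero momenta and positions $(1)_{a\le d}$, $(a)_{a\le d}$ and $(a^2)_{a\le d}$;
\item a \emph{pump}, with momentum $\one$ and a position whose coordinates are negative.
\end{itemize}
The pump's momentum will never change. Its position has no influence on the other particles as long as it is negative, which we ensure by starting it far enough from the origin. We ignore the pump when comparing states.

For $i\ne j$ and $\lambda\in\R$, define the \emph{shear}
\[
\T_{ij}(\lambda):\qquad q_i\leftarrow q_i+\lambda\sigma(q_j),\qquad p_j\leftarrow p_j-\lambda D(q_j)p_i .
\]
Its \emph{size} is $|\lambda|\,|p_i|\,|\sigma(q_j)|$.

\begin{lemma}\label{lem:reset}
There are $C,\eta_0>0$, independent of $t$, such that every state within $\eta\le\eta_0$ of the nominal state at time $t$ is mapped exactly onto it by a finite sequence of shears of size at most $C\eta$. Before and after each shear, no position coordinate vanishes, and $\sum_jp_j\sigma(q_j)^\top$ is within $C\eta$ of its nominal value.
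\end{lemma}

\begin{proof}
Let $j$ be a carrier or a helper, and let $i\ne j$. Choose helpers $s\notin\{i,j\}$ and $s'\notin\{i,s\}$, allowing $s'=j$. The nominal ratios $q_{s,a}/q_{s',a}$ are positive and distinct. Let $\mu$ be zero or the midpoint of two consecutive ratios. Near the nominal state, $q_s-\mu q_{s'}$ has coordinates bounded away from zero. The $d$ resulting matrices $\chi=D(q_s-\mu q_{s'})$ are nested coordinate projections and span the diagonal matrices. Fix $\beta>0$ so small that adding $\beta q_j$ to $q_s-\mu q_{s'}$ preserves its signs. Apply, from left to right,
\[
\T_{ss'}(-\mu),\quad \T_{sj}(\beta),\quad \T_{is}(\lambda/\beta),\quad \T_{sj}(-\beta),\quad \T_{is}(-\lambda/\beta),\quad \T_{ss'}(\mu).
\]
The four middle shears restore $q_s$ and $p_s$. They add $\lambda\chi q_j$ to $q_i$, and they add
\[
-\beta p_s+\beta\big(p_s-(\lambda/\beta)\chi p_i\big)=-\lambda\chi p_i
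\]
to $p_j$. The last shear undoes the first. Composing $d$ such sequences realizes
\begin{equation}\label{eq:diag}
q_i\leftarrow q_i+\Lambda q_j,\qquad p_j\leftarrow p_j-\Lambda p_i
\end{equation}
for any small diagonal matrix $\Lambda$, with coefficients $\lambda=O(|\Lambda|)$.

First use \eqref{eq:diag}, with $j\neq i$ a helper, to restore the position of each carrier and helper $i$. This needs $\Lambda=O(\eta)$ and changes momenta by $O(\eta)$. Then use \eqref{eq:diag} with $i$ the pump, so that $p_i=\one$, to restore each momentum $p_j$.

The number of shears is bounded. Throughout, all momenta stay within $O(\eta)$ of their nominal values, and so do all positions except the current $q_s$. That position stays bounded and its momentum is $O(\eta)$. Each shear either has coefficient $O(\eta)$ or has a helper as its first index. The stated bounds follow.
\end{proof}

\subsection{Performing shears with a register}

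Add a \emph{register} $(q_0,p_0)\in\R^d\times\R^d$. Given $M>0$ and controls $u_j(t)\ge0$, $w_j(t)\in\R$ for $1\le j\le n$, the \emph{driven system} is
\begin{equation}\label{eq:driven}
\begin{aligned}
\dot q_0&=Aq_0+M^2k_1,&\qquad \dot q_j&=A\sigma(q_j)+M^2u_jk_1,\\
\dot p_0&=-A^\top p_0-M^2k_2,& \dot p_j&=-D(q_j)(A^\top p_j+M^2w_jk_2),
\end{aligned}
\end{equation}
where, with sums over $1\le j\le n$,
\[
A=p_0q_0^\top+\sum p_j\sigma(q_j)^\top,\qquad k_1=p_0+\sum u_jp_j,\qquad k_2=q_0+\sum w_j\sigma(q_j).
\]
Write $k=(k_1,k_2)$. In \S\ref{app:forced}, $Mk_1$ and $Mk_2$ become an additional column and row of the weight matrix.

\begin{lemma}\label{lem:driven}
For every $\varepsilon>0$ there are $M$, smooth controls and a regular solution of \eqref{eq:driven} with $|A-A^*|+M|k|\le\varepsilon$ on $[0,1]$.
\end{lemma}

\begin{proof}
\emph{The schedule.} Divide $[0,1]$ into intervals of length $h$. On each, start from the nominal state and let the $n$ particles follow the bias-free shooting equations. Then apply the shears of Lemma~\ref{lem:reset} to reach the next nominal state. For small $h$ no sign changes during the free motion. By Lemmas \ref{lem:factor} and~\ref{lem:reset} and uniform continuity, we can arrange that $\sum p_j\sigma(q_j)^\top$ stays within $\varepsilon/4$ of $A^*$ and that all shears have size at most $\varepsilon/12$. Fix this finite schedule. The constants below may depend on it.

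\emph{The controls.} Give each shear a window of length $T$, taken from the end of its interval. Put $M=T^{-2}$ and start the register at zero. All controls vanish outside the windows. In the window of $\T_{ij}(\lambda)$ only $u_i$ and $w_j$ are used, and $(u_i,w_j)$ runs through the rectangle
\[
(0,0)\to(0,\lambda)\to(1,\lambda)\to(1,0)\to(0,0).
\]
Each side takes time $T/4$ and follows a rescaled fixed smooth profile, which is flat at both ends and has nonzero derivative in between. Compare the solution with the ideal motion
\begin{equation}\label{eq:ideal}
\dot q_i=-u_i\dot w_j\sigma(q_j),\qquad \dot p_j=-w_j\dot u_iD(q_j)p_i,
\end{equation}
in which all other positions and momenta are at rest. This motion performs the momentum part of the shear on the second side and the position part on the third. Let $y$ denote the state of particles $1,\dots,n$. Let $\bar y$ be the curve that follows \eqref{eq:ideal} in the windows and runs through the scheduled free motion, at speed $1+O(T)$, outside them.

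\emph{The estimate.} Let $J(k_1,k_2)=(-k_2,k_1)$. Since $u_lw_l=0$ for every $l$, differentiation gives
\begin{equation}\label{eq:k}
\dot k=M^2Jk+f+g,
\end{equation}
where
\[
f=\big(\dot u_ip_i,\ \dot w_j\sigma(q_j)\big),\qquad
g=\big(-A^\top p_0-u_iD(q_i)A^\top p_i,\ Aq_0+w_jD(q_j)A\sigma(q_j)\big).
\]
Outside the windows the same formulas hold with zero controls. Let $m(t)=\operatorname{ess\,sup}_{[0,t]}|\dot k|$, and work on the maximal interval on which
\begin{equation}\label{eq:boot}
|y-\bar y|\le T^{1/2},\qquad |k|\le1,\qquad m\le T^{-1/2}.
\end{equation}
There the entire state is bounded. Solve \eqref{eq:k} for $M^2k$ and substitute in \eqref{eq:driven}. In a window, $q_i$ and $p_j$ then satisfy \eqref{eq:ideal} up to $O(1+m)$. All other components of $y$, including $p_i$ and $q_j$, have velocity $O(1)$.

A position coordinate of $\bar y$ vanishes only for $q_i$, in the interior of a third side, where its speed is of order $1/T$. By \eqref{eq:boot}, for small $T$ the corresponding coordinate of $y$ crosses zero transversally and at most once there, and there are no other crossings. So $g$ has boundedly many jumps of bounded size. Between them it is a Lipschitz function of $(y,k,u,w)$. Its total variation on $[0,t]$ is therefore at most $C+C\int_0^tm$.

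Write $f=f^0+f^1$, where $f^0$ is obtained by freezing $p_i$ and $q_j$ at the start of each window. Then $f^0$ is smooth and
\[
\sup|\dot f^0|+\int|\ddot f^0|\le CT^{-2},\qquad \int|\dot f^1|\le C.
\]
Since $\dot k(0)=0$, differentiating \eqref{eq:k} in the sense of measures gives
\[
\dot k(t)=\int_0^te^{M^2(t-t')J}\,\mathrm d(f+g)(t').
\]
The exponential is orthogonal, and one integration by parts bounds the contribution of $f^0$ by $CM^{-2}T^{-2}$. Thus $m(t)\le C+C\int_0^tm$, and $m\le C$.

Now \eqref{eq:k} gives $|k|\le CM^{-2}T^{-1}=CT^3$. Gr\"onwall's lemma, applied on each of the boundedly many windows and free intervals, gives $|y-\bar y|\le CT$. Here we use that the Lipschitz constant in a window is $O(1/T)$, and that $(p_0,q_0)=k$ outside the windows. These bounds improve \eqref{eq:boot}, also across the bounded jumps of $\dot k$. So for small $T$ they hold on $[0,1]$, and the solution is regular.

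Finally, $M|k|\le CT$ and $p_0q_0^\top=u_iw_jp_i\sigma(q_j)^\top+O(T^3)$. During a window, $A$ therefore differs from its scheduled value before the shear by at most three times the size of the shear, plus $O(T)$. Take $T$ small.
\end{proof}

\section{Reduction to three prescribed weights}\label{app:forced}

Let $W(t)$ be a weight matrix, and call $W_{ab}$ the edge $b\to a$, with tail $b$ and head $a$. For a set $S$ of neurons, let $E_S$ be the coordinate projection. We use two kinds of particles, each with a \emph{moment} $\mathfrak m$:
\begin{align*}
&\text{true:}&\dot q&=W\sigma(q),&\dot p&=-D(q)W^\top p,&\mathfrak m&=p\,\sigma(q)^\top;\\
&\text{gated by $S$, with $q=E_Sq$:}&\dot q&=E_SWq,&\dot p&=-E_SW^\top p,&\mathfrak m&=p\,q^\top.
\end{align*}
Gated particles will be replaced by true ones in \S\ref{app:main}. For a true particle,
\begin{equation}\label{eq:nowork}
\langle\dot{\mathfrak m},W\rangle=-p^\top WD(q)W\sigma(q)+p^\top WD(q)W\sigma(q)=0,
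\end{equation}
and the same computation applies to a gated particle.

In a \emph{closed system}, $W$ is the sum of the moments of all particles. A \emph{forced system} has $d$ \emph{main} neurons and four \emph{ports} $\mathsf i,\mathsf r,\mathsf s,\mathsf o$, and its entries are of three kinds:
\begin{itemize}[itemsep=0pt]
\item the \emph{free} entries main $\to$ main, $\mathsf s\to$ main and main $\to\mathsf r$ are those of the sum of the moments;
\item the \emph{driven} entries $\mathsf i\to\mathsf r$, $\mathsf r\to\mathsf s$ and $\mathsf r\to\mathsf o$ are given Lipschitz functions $\omega_1,\omega_2,\omega_3$ of time;
\item all other entries are zero.
\end{itemize}

\begin{lemma}\label{lem:forced}
For every $\varepsilon>0$ there is a regular solution of a forced system with $\sup_t|W-A^*\oplus0|\le\varepsilon$. It has $r+5$ true particles and one particle gated by the main neurons and $\mathsf s$.
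\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:driven}. By Lemma~\ref{lem:stab} we may perturb the controls slightly in the uniform norm, so we may assume $u_j>0$.

Let $\zeta_0(t)=(n+1)\sin^2(\pi t)$. The functions $\sigma(\zeta_0-j)$, $1\le j\le n$, are linearly independent in $L^2(0,1)$, and so are the functions $1_{\zeta_0>j}$. Choose smooth $1$-periodic functions $\alpha_l,\beta_l$ with
\[
\int_0^1\alpha_l\,\sigma(\zeta_0-j)=\int_0^1\beta_l\,1_{\zeta_0>j}=\delta_{jl}.
\]
For an integer $L$ put $\zeta(t)=\zeta_0(Lt)$, $\alpha(t)=\sum_l\dot u_l(t)\alpha_l(Lt)$ and $\beta(t)=\sum_l\dot w_l(t)\beta_l(Lt)$. By periodic averaging,
\[
u_j(0)+\int_0^t\alpha\,\sigma(\zeta-j)\to u_j(t),\qquad
w_j(0)+\int_0^t\beta\,1_{\zeta>j}\to w_j(t)
\]
uniformly as $L\to\infty$. Fix $L$ large and replace the controls by the left-hand sides.

For a large number $R$, take the driven entries
\[
W_{\mathsf{ri}}=\dot\zeta/R,\qquad W_{\mathsf{sr}}=M\alpha/R,\qquad W_{\mathsf{or}}=-M\beta/R.
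\]
The register becomes the gated particle, with $q_{0,\mathsf s}=p_{0,\mathsf r}=M$. For $j\ge1$ set $q_{j,\mathsf i}=R^2$ and $p_{j,\mathsf o}=R$, and start $q_{j,\mathsf o}$ low enough that it stays negative. The four values $q_{0,\mathsf s},p_{0,\mathsf r},q_{j,\mathsf i},p_{j,\mathsf o}$ are constant in time. Write
\[
q_{j,\mathsf s}=Mu_j,\qquad p_{j,\mathsf r}=Mw_j,\qquad q_{j,\mathsf r}=R\,\xi_j,
\]
where $u_j,w_j$ are now state variables with their previous initial values, and $\xi_j(0)=-j$. Start the remaining port momenta at zero.

While all $u_j>0$, the column $\mathsf s\to$ main is $Mk_1$ and the row main $\to\mathsf r$ is $Mk_2^\top$. The main coordinates then obey \eqref{eq:driven}, and
\begin{align*}
\dot\xi_j&=\dot\zeta+R^{-1}Mk_2^\top\sigma(q_j),& \dot u_j&=\alpha\,\sigma(\xi_j),\\
\dot w_j&=1_{\xi_j>0}\big(\beta-R^{-1}\alpha\,p_{j,\mathsf s}\big),& \dot p_{j,\mathsf s}&=-Mk_1^\top p_j,
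\end{align*}
where $q_j,p_j$ denote main coordinates. The remaining coordinates do not feed back. For $R=\infty$ we recover the solution above, with $\xi_j=\zeta-j$, which has only simple zeros and is nonzero at $t=0,1$. Apply Lemma~\ref{lem:stab} as $R\to\infty$, noting that the driven entries tend to zero.
\end{proof}

\section{Removing the forcing}\label{app:close}

We use the following result.

\begin{theorem}[{Bournez and Pouly \cite[Theorem 1.3]{bp}}]\label{thm:bp}
There is a fixed polynomial vector field $P$ such that, for every continuous $g:\R\to\R$ and every $\eta>0$, the equation $Z'=P(Z)$ has a solution on $\R$ whose first component satisfies $|Z_1-g|\le\eta$.
\end{theorem}

\begin{proposition}\label{prop:close}
There is an absolute constant $c_0$ with the following property. Let $W$ be the weights of a regular solution of a forced system, let $\rho>\max_t|W|$ and let $\varepsilon>0$. There is a regular solution of a closed system, with at most $c_0$ additional neurons and $c_0$ additional gated particles, whose weights $W'$ satisfy
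\[
|W'(t)-W(t)\oplus0|\le\varepsilon+\sqrt{\rho^2-|W(t)|^2}\qquad\text{for all }t.
\]
Each new gate contains all or none of the main neurons.
\end{proposition}

\begin{proof}
\textbf{Step 1: a clock and a signal generator.}
Let $\tau(t)=\int_0^t(\rho^2-|W|^2)^{1/2}$. Write $\omega_l=g_l(\tau)\dot\tau$ for $l=1,2,3$, and extend the Lipschitz functions $g_l$ by constants to $\R$. If $W_{\mathcal F}$ denotes the free part of $W$, then
\begin{equation}\label{eq:clock}
\dot\tau=\Big(\frac{\rho^2-|W_{\mathcal F}|^2}{1+|g(\tau)|^2}\Big)^{1/2}.
\end{equation}
The particles and $\tau$ thus form a regular solution of an autonomous switched system.

Take three copies of the ODE in Theorem~\ref{thm:bp}, with first components $\tilde g_l$ close to $g_l$. We rewrite them as a fixed list of functions $z_0=\tau,z_1,\dots,z_m$ of $\tau$, in which each $i\ge1$ obeys one of the rules
\[
\text{(L)}\quad z_i'=\sum_{l<i}c_{il}z_l',\qquad\qquad
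\text{(P)}\quad z_i'=z_\alpha z_\beta',\quad\text{with $\beta<i$ and $i,\alpha,\beta$ distinct.}
\]
Indeed, a nonconstant monomial in the components of $Z$ is the derivative of the last member of a chain of (P) variables starting from $\beta=0$, and the constant monomial is $z_0'$. List all these chains first, followed by the components of the three copies of $Z$, which obey (L). Finally append (P) variables with $z_{i_l}'=\tilde g_lz_0'$ for $l=1,2,3$. The length $m$ is an absolute constant.

\textbf{Step 2: the reference weights.}
Add neurons $a_i,b_i$ for $0\le i\le m$, and a neuron $n_i$ for each rule (P). The old particles get momentum $0$ on new neurons, and position $-1$ if they are true or $0$ if they are gated. Write $\dot z_i=z_i'(\tau)\dot\tau$. For $\delta>0$ define a matrix $\hW$ whose free entries are again those of the sum of the old moments, and which has the following \emph{live} edges:
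\begin{itemize}[itemsep=0pt]
\item the clock edge $b_0\to a_0$, with weight $\dot\tau$;
\item the $l$-th driven entry, with weight $\dot z_{i_l}$, and an edge from $b_{i_l}$ to its head, with weight $\delta\dot z_{i_l}$;
\item for $i\ge1$, the edge $b_i\to a_i$, with weight $\delta\dot z_i$;
\item for a rule (L), the edges $b_l\to a_i$ for $l<i$, with weights $\delta\dot z_l$;
\item for a rule (P), the edge $b_\alpha\to n_i$ with weight $\delta\dot z_\alpha$, and the edges $b_\beta\to a_i$ and $n_i\to a_i$, both with weight $\delta\dot z_\beta$.
\end{itemize}
All other entries are zero, and we call them \emph{dead}. Determine $\dot\tau>0$ by $|\hW|=\rho$.

The old particles remain inactive on the new neurons. Their equations, with that of $\tau$, converge locally uniformly to those of Step~1 when $\tilde g\to g$ and $\delta\to0$ sufficiently fast. By Lemma~\ref{lem:stab} we can fix $\tilde g$ and $\delta$ so that the solution is regular and
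\begin{equation}\label{eq:ref}
|\hW-W\oplus0|\le\varepsilon/2+\sqrt{\rho^2-|W|^2}.
\end{equation}
The path $\hW$ is Lipschitz and has constant norm. It remains to approximate it by a closed system.

\textbf{Step 3: constraints.}
A \emph{row constraint} on a matrix $X$ is an equation $E_BX\phi(t)=0$, where $\phi$ is supported on a set $S$ disjoint from $B$ and $\dot\phi=E_S\hW\phi$. A \emph{column constraint} is an equation $E_BX^\top\psi=0$ with $\psi$ constant. Each counts as $|B|$ scalar equations. We impose the following constraints, all of which hold for $X=\hW$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For each non-main neuron $a$, two constraints. The first is the row constraint with $S=\{a\}$ and $\phi=\e_a$, where $B$ consists of the heads, other than $a$, of dead edges leaving $a$. The second is the column constraint with $\psi=\e_a$, where $B$ consists of $a$ and the main neurons whose edge to $a$ is dead. Together these set each dead entry to zero exactly once.
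\item For each live edge $b_l\to a$ with $a\ne a_l$, the column constraint $X_{ab_l}=X_{a_lb_l}$, with the right side multiplied by $\delta$ if $l=0$.
\item For a rule (L), the row constraint $X_{a_ib_i}=\sum_{l<i}c_{il}X_{a_ib_l}$.
\item For a rule (P), the two row constraints
\[
X_{a_in_i}=X_{a_ib_\beta},\qquad X_{a_ib_i}=z_\alpha X_{a_in_i}+\delta^{-1}X_{a_ib_\alpha}.
\]
\item For the $l$-th driven entry $a'\to a$, the row constraint $X_{aa'}=\delta^{-1}X_{ab_{i_l}}$.
\end{enumerate}
In (c)--(e), $S$ is the set of tails occurring in the equation. In every row constraint but the second of (d), $\phi$ is constant and $\hW$ vanishes on $S\times S$, so the equation for $\phi$ holds. In the remaining one, $\phi=\e_{b_i}-z_\alpha\e_{n_i}-\delta^{-1}\e_{b_\alpha}$, and the only live edge inside $S$ is $b_\alpha\to n_i$. Hence $E_S\hW\phi=-\dot z_\alpha\e_{n_i}=\dot\phi$. Note also that $b_\alpha\to a_i$ is dead.

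The number of constraints is an absolute constant. Each $B$ contains all or none of the main neurons, and no $S$ contains any. Let $G_0(t)X=0$ denote the whole system. It involves only the set $\mathcal C$ of non-free entries, and it is triangular. First (a) determines the dead entries. Given the clock entry, (b) determines the other edges leaving $b_0$. For $i=1,2,\dots$ in turn, (c) or (d), followed by (b), determines the edges leaving $n_i$ and $b_i$. Finally (e) determines the driven entries. Each scalar equation determines one new entry, with nonzero coefficient. Therefore $G_0(t)$ is surjective, and
\begin{equation}\label{eq:rigid}
\{X\text{ supported on }\mathcal C:\ G_0(t)X=0\}=\R\,\hW_{\mathcal C}(t),
\end{equation}
where $\hW_{\mathcal C}$ is the non-free part of $\hW$.

\textbf{Step 4: multipliers.}
Add a particle gated by $\{b_0\}$, with $q(0)=\e_{b_0}$ and $p(0)=\mu\,\e_{a_0}$, and let it evolve under $\hW$. Its moment is supported on $\mathcal C$. We claim that, for a suitable $\mu$,
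\begin{equation}\label{eq:mult}
\hW=\sum_{\text{particles}}\mathfrak m+\sum_{\text{row}}\nu\phi^\top+\sum_{\text{column}}\psi\Delta^\top.
\end{equation}
Here each row constraint has a Lipschitz vector $\nu(t)$, supported on $S\cup B$, with
\begin{equation}\label{eq:nu}
E_S\dot\nu=-E_S\hW^\top\nu,
\end{equation}
and each column constraint has a Lipschitz vector $\Delta(t)$ supported on $B$.

Let $\lambda$ collect the vectors $E_B\nu$ and $\Delta$. The right side of \eqref{eq:mult} is $\Theta+G_0^\top\lambda$, where $\Theta=\sum\mathfrak m+\sum_{\text{row}}(E_S\nu)\phi^\top$. Define
\[
\lambda=(G_0G_0^\top)^{-1}G_0(\hW-\Theta).
\]
Then \eqref{eq:nu} becomes an inhomogeneous linear ODE for the vectors $E_S\nu$, which we solve on $[0,1]$ with zero initial values. The residual $Q=\hW-\Theta-G_0^\top\lambda$ satisfies $G_0Q=0$. It is supported on $\mathcal C$, because the old moments account for the free entries and all other terms vanish there. By \eqref{eq:rigid}, $Q=\vartheta(t)\hW_{\mathcal C}$ for a scalar $\vartheta(t)$.

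At $t=0$, the number $\langle Q,\hW_{\mathcal C}\rangle=\langle\hW-\Theta,\hW_{\mathcal C}\rangle$ is affine in $\mu$, with slope $-\dot\tau(0)\ne0$. Choose $\mu$ so that $Q(0)=0$.

The derivative of every term in \eqref{eq:mult} is orthogonal to $\hW$. For $\hW$ itself this holds because its norm is constant, and for the moments it is \eqref{eq:nowork}. For the other terms,
\begin{align*}
\Big\langle\frac{\mathrm d}{\mathrm dt}(\nu\phi^\top),\hW\Big\rangle
&=\dot\nu^\top E_B\hW\phi-\nu^\top\hW E_S\hW\phi+\nu^\top\hW E_S\hW\phi=0,\\
\Big\langle\frac{\mathrm d}{\mathrm dt}(\psi\Delta^\top),\hW\Big\rangle&=\dot\Delta^\top E_B\hW^\top\psi=0.
\end{align*}
Since $\dot Q$ is supported on $\mathcal C$, we obtain $\frac{\mathrm d}{\mathrm dt}|Q|^2=2\vartheta\langle\dot Q,\hW\rangle=0$. Thus $Q\equiv0$, which proves \eqref{eq:mult}.

\textbf{Step 5: enforcing a constraint with two particles.}
Give each constraint its own new neuron $*$. Extend $\hW$ by zeros and the particles as in Step~2. For a row constraint put $\psi=\e_*$ and $\Delta=0$. For a column constraint put $S=\{*\}$, $\phi=\e_*$ and $\nu=0$. Every constraint now has disjoint sets $S,B$ and a reference quadruple $(\phi,\psi,\Delta,\nu)$.

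We make these quadruples dynamic. For a new large parameter $M$, associate with each constraint the two particles
\[
(q,p)=(M\phi+\Delta,\ \psi)\ \text{ gated by }S\cup B,\qquad
(q,p)=(M\phi,\ \nu/M-\psi)\ \text{ gated by }S.
\]
Their moments add up to $\psi\Delta^\top+\nu\phi^\top$. Under weights $W'$, their equations of motion follow from
\begin{equation}\label{eq:clamp}
\begin{aligned}
\dot\phi&=E_SW'\phi,&\qquad \dot\Delta&=E_{S\cup B}W'\Delta+ME_BW'\phi,\\
\dot\psi&=-E_{S\cup B}W'^\top\psi,& \dot\nu&=-E_SW'^\top\nu-ME_BW'^\top\psi,
\end{aligned}
\end{equation}
with $\phi$ supported on $S$ and $\Delta,\nu$ on $S\cup B$. Consider the closed system formed by these pairs and all earlier particles.

Let $\lambda$ now collect the pairs $(E_B\nu,E_B\Delta)$. Let $y$ collect the earlier particles and the variables $\phi,\psi,E_S\Delta,E_S\nu$. Let $G(y)X$ collect the pairs $(E_BX\phi,E_BX^\top\psi)\in\R^B\times\R^B$. Then
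\[
W'=\Theta(y)+G(y)^\top\lambda
\]
for a locally Lipschitz map $\Theta$ that does not depend on $M$. Along the reference trajectory, $G$ consists of $G_0$ and the evaluations of the entries $a\to*$ (row constraints) or $*\to a$ (column constraints) for $a\in B$. These entries are distinct and do not occur in $G_0$. So $G$ is surjective, and $\Sigma=GG^\top$ is positive definite near the reference trajectory.

We may therefore use $k=GW'=G\Theta+\Sigma\lambda$ as a variable in place of $\lambda$. By \eqref{eq:clamp}, the equations for $y$ do not contain $M$. Moreover $\dot\lambda$ equals $MJk$ plus terms without $M$, where $J(k_1,k_2)=(-k_2,k_1)$ on each pair. Hence
\[
\dot k=M\Sigma(y)Jk+f(y,k,s(y)),
\]
and the system has the form required in Lemma~\ref{lem:stiff}.

The reference trajectory is a regular solution of the reduced equation. Indeed, its weights are $\hW$ by \eqref{eq:mult}, and $G\hW=0$, so $k=0$. The equations for $\phi$ and $E_S\nu$ hold by Steps 3 and~4. Those for $\psi$ and $E_S\Delta$ hold because $E_B\hW^\top\psi=0$ and because $\hW$ vanishes on the rows and columns of the neurons $*$. Lemma~\ref{lem:stiff} now gives regular solutions with $W'\to\hW$ uniformly as $M\to\infty$. Together with \eqref{eq:ref}, this proves the proposition.
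\end{proof}

\section{Proof of the main theorem}\label{app:main}

The case $A^*=0$ is realized by zero momenta, so let $\rho_0=|A^*|>0$.

\textbf{A positive null vector.}
For small $\eta>0$, let $A^\sharp(t)$ be the positive multiple of
\[
\begin{pmatrix}A^*(t)&-\eta A^*(t)\one\\0&0\end{pmatrix}\in\R^{(d+1)\times(d+1)}
\]
that has norm $\rho_0$. This path is continuous, has rank at most $r$, and annihilates the positive vector $(\one,1/\eta)$. It tends uniformly to $A^*\oplus0$ as $\eta\to0$. Fix $\eta$. It suffices to approximate $A^\sharp$.

\textbf{A closed system.}
Apply Lemma~\ref{lem:forced} to $A^\sharp$, with $d+1$ main neurons and accuracy $\varepsilon_1$. Then apply Proposition~\ref{prop:close} with $\rho=\rho_0+2\varepsilon_1$, for which the square root is $O(\sqrt{\varepsilon_1})$. For any $\varepsilon_2\in(0,1)$ we obtain in this way a regular solution of a closed system with
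\[
\sup_t|W-A^\sharp\oplus0|\le\varepsilon_2 .
\]
It has width at most $d+5+c_0$, with $r+5$ true particles and at most $c_0+1$ gated ones. Every gate contains all or none of the main neurons.

\textbf{Replacing gated particles.}
Let $\zeta$ be the positive vector equal to $(\one,1/\eta)$ on the main neurons and to $1$ on the others. For a gate $S$, solve
\[
\dot z=WE_Sz,\qquad z(0)=E_S\zeta-(I-E_S)\zeta .
\]
Since $(A^\sharp\oplus0)E_S\zeta=0$, Gr\"onwall's lemma gives $|z(t)-z(0)|\le\varepsilon_2|\zeta|e^{\rho_0+1}$. For small $\varepsilon_2$, therefore, $z(t)$ is positive on $S$ and negative off $S$ for all $t$.

Let $(q,p)$ be gated by $S$, and let $\tilde q$ solve $\dot{\tilde q}=WE_S\tilde q$ with $\tilde q(0)=q(0)$, so that $E_S\tilde q=q$. For large $R$, the vector $Rz+\tilde q$ has the same signs as $z$ on $[0,1]$. Thus $(Rz+\tilde q,\,p)$ and $(Rz,\,-p)$ are true particles whose position coordinates never vanish, and their moments add up to exactly $pq^\top$. Replacing every gated particle in this way leaves $W$ unchanged. We have obtained a regular solution of the bias-free shooting equations with at most $r+2c_0+7$ particles.

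\textbf{Restoring the bias.}
Substitute $q_j=R\bar q_j$ and $p_j=\bar p_j/R$ in \eqref{eq:shoot}, for a new large $R$. By homogeneity of $\sigma$, we have $A=\sum\bar p_j\sigma(\bar q_j)^\top$ and $b=R^{-1}\sum\bar p_j$. The variables $(\bar q_j,\bar p_j)$ obey the bias-free equations, with the additional term $R^{-2}\sum_l\bar p_l$ in $\dot{\bar q}_j$. By Lemma~\ref{lem:stab}, the solution is regular for large $R$, with $A\to W$ and $b\to0$ uniformly. This proves Theorem~\ref{thm:main} with $c=2c_0+7$.\qed

\section{Proofs of the consequences}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:convert}]
We may assume $r\le d$. By Gr\"onwall's lemma, the flow on compact sets depends continuously on the weights in $L^1$, so we may assume that $\theta$ is a step function. Each of its values $\theta_l$ is a finite convex combination of matrices of rank at most $r$ and Frobenius norm at most $\|\theta_l\|_{(r)}$. Alternate rapidly among these matrices, for times proportional to their coefficients. By the product formula for Lipschitz vector fields, this gives a step function of rank at most $r$ whose flow is as close as we wish to that of $\theta$. Its $L^1$ norm $\rho$ is at most $\int\|\theta\|_{(r)}$.

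The vector field is linear in the weights. We can therefore delete zero steps and reparameterize time so that the norm is constantly $\rho$, without changing the time-one flow. Replace $[A,b]$ by the square matrix $\left(\begin{smallmatrix}A&b\\0&0\end{smallmatrix}\right)$ acting on $(x,1)$, which has the same rank and norm. The square matrices of size $d+1\ge2$, norm $\rho$ and rank at most $r$ form a path-connected set, by the singular value decomposition. So the jumps can be removed with an arbitrarily small change in $L^1$. Apply Theorem~\ref{thm:main} to the resulting path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Corollary~\ref{cor:convert} with $r=d$, the Cauchy--Schwarz inequality and the continuity of $\ell$ give the first assertion. The same argument in arbitrary width, with $r=K-c$, gives $V_K\le U_{K-c}$. Shooting weights have rank at most $K$, so $\|\theta\|_{(K)}=|\theta|$ for them, and $U_K\le V_K$.

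The squared dual norm of $\|\cdot\|_{(K)}$ is the sum of the $K$ largest squared singular values. This sum is at most $K/(K-c)$ times the sum of the $K-c$ largest. By duality, $\|\cdot\|_{(K-c)}^2\le\frac K{K-c}\|\cdot\|_{(K)}^2$. Since $\ell\ge0$, the last inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let a $K$-particle network approximate the dilation within a small $\varepsilon$. Keeping its weights, replace $\sigma$ by a uniformly close smooth function with derivative in $[0,1]$. This gives a smooth map $F$ within $2\varepsilon$ of the dilation. For $z\in[\mathrm e+2\varepsilon,2\mathrm e-2\varepsilon]^d$, the map $x\mapsto x+(z-F(x))/\mathrm e$ sends $[1,2]^d$ to itself and so has a fixed point. The image of $F$ thus contains this cube of side $\mathrm e-4\varepsilon$, and $|\det \mathrm dF|\ge(\mathrm e-4\varepsilon)^d$ at some point.

Follow the tangent $d$-plane at that point along the smoothed flow. The logarithm of its volume element has derivative $\operatorname{tr}(\Pi AD)$, where $\Pi$ is the orthogonal projection onto the plane and $D$ is diagonal with entries in $[0,1]$. The matrix $\Pi AD$ has rank at most $\min(K,d)$, so its trace is at most $\sqrt{\min(K,d)}\,|A|$. The final coordinate projection does not increase volume. Hence
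\[
d\log(\mathrm e-4\varepsilon)\le\sqrt{\min(K,d)}\int_0^1|A|\ud t,
\]
which gives the lower bound. For $r\le d$, the identity is the average of $d/r$ times the coordinate projections of rank $r$, so $\|I\|_{(r)}\le d/\sqrt r$. Corollary~\ref{cor:convert} gives the upper bound.

Finally, let $K<d$ and choose $E$ with $d/2<E<d^2/(2K)$. Sample the dilation on a grid. The weights $A=I$, $b=0$ have objective $d/2$. A network with $\E\le E$ has Lipschitz constant at most $e^{\sqrt{2E}}$, whatever its width, and errors $O(\gamma^{-1/2})$ on the grid. For a fine grid and large $\gamma$ it is uniformly close to the dilation, which the lower bound excludes for $K$ particles. Thus $V_K\ge E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Finite sums $\sum_lv_l\sigma(w_l^\top x+\beta_l)$ with $v_l\in\R^m$ are dense in $C(\Omega,\R^m)$ \cite{leshno}. Such a sum is computed exactly by piecewise constant weights on the state $(x,y,h)\in\R^{d+m+1}$, started at $(x,\one,1)$. First use the bias to translate $\Omega$ into the positive orthant and to set $y=0$, $h=0$. Then alternate between $\dot h=w^\top\sigma(x)+\beta$, which can set $h$ to any affine function of the input, and $\dot y=v\,\sigma(h)$, which adds one term of the sum. Rescale time to $[0,1]$ and apply Corollary~\ref{cor:convert} with $r=1$.
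\end{proof}

\end{document}
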